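# Uniform Bounds and Lindström Theorems in Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is eventually self-refuting if, wherever it is true, announcing it repeatedly makes it false at some finite stage. Eventual success, eventual true lies and eventual impossible lies are defined likewise. Yamada showed that, for basic epistemic formulas, each notion comes with a bound on the number of announcements that does not depend on the model. He left the case of common belief open. We show that these bounds characterize the basic language. We consider two or more agents and Boolean-closed extensions of the basic language whose formulas are bisimulation invariant and depend on finitely many letters. There are three main results. First, over K45, the uniform bound for eventual success holds in such a logic only if the logic adds no expressive power. Second, if the logic is also closed under belief operators and announcements, the same is true of each of the four bounds, over K45, KD45 and S5. Third, if such a closed logic has an effective syntax and does add expressive power, all four notions are $\Pi^1_1$-hard, whereas in the basic language they are recursively enumerable. This is a modal counterpart of Lindström's second theorem. We also show that with common belief, over K45, all four bounds fail and eventual self-refutation does not imply strong eventual self-refutation.

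## 1 Introduction

The Moore sentence $p\land\neg\Box p$ can be true, but it cannot stay true once it is publicly announced [10, 14]. Other sentences survive several announcements before they fail. Holliday and Icard [11] called a formula *eventually self-refuting* if, whenever it is true, finitely many repetitions make it false, and they characterized these formulas in single-agent S5.

Believed announcements [8] allow one to follow a formula after it has become false. Using them, Ågotnes, van Ditmarsch and Wang [1] studied true lies and impossible lies alongside success and self-refutation. Yamada [17] introduced eventual versions of all four notions in multi-agent K45 (Table 1). He also introduced strong versions $SE_{ij}$, which require the later value to be kept from some stage on.

| Notion | Initial value | Value at some later finite stage |
|---|---|---|
| Eventual success, $E_{11}$ | true | true |
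| Eventual self-refutation, $E_{10}$ | true | false |
| Eventual true lie, $E_{01}$ | false | true |
| Eventual impossible lie, $E_{00}$ | false | false |

*Table 1: The four eventual notions.*

The definitions let the waiting time depend on the model. Yamada proved that for basic formulas it can always be bounded uniformly, and deduced that $E_{10}=SE_{10}$ [17, Lemma 4 and Theorem 13]. His argument uses compactness, and he left both statements open for languages with common belief [17, Remark 1]. Later uniform stabilization theorems [18, 19] also concern the basic language. The failure of compactness does not settle the matter. A uniform bound needs compactness only for very special sets of formulas, which describe the fate of one formula under its own announcement.

The question of how far a property of a logic extends to stronger logics goes back to Lindström [12]. Among regular logics with the Löwenheim–Skolem property, his first theorem characterizes first-order logic by compactness. His second characterizes it, given an effective syntax, by the recursive enumerability of validity. De Rijke [16] characterized basic modal logic by a finite depth condition. Van Benthem [2] replaced that condition by compactness, for bisimulation-invariant logics closed under relativization. This has been extended to other languages [3, 15] and to Horn-definable frame classes [7]. The second theorem has no such direct transfer: public announcement logic with common knowledge is a proper extension with a recursive axiomatization [6].

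In this paper we prove that Yamada's bounds yield Lindström theorems of both kinds. We assume at least two agents. A *logic* will be a Boolean-closed extension of the basic language in which each formula is bisimulation invariant and depends on finitely many letters.

There are three main results. Theorem 11 says that, over K45, a logic has the uniform bound for eventual success exactly when it is no more expressive than the basic language. The same holds for eventual impossible lies. No closure under relativization is assumed, and at this level of generality compactness does not characterize the basic language (Example 1).

Theorem 12 concerns logics closed under belief operators and announcements, over K45, KD45 or S5. Each of the four bounds then characterizes the basic language on its own. Over K45, so does the equation $E_{10}=SE_{10}$.

Theorem 13 says that in every proper extension of this kind with an effective syntax, each eventual notion is $\Pi^1_1$-hard. Thus Lindström's second theorem becomes true for epistemic logic once validity is replaced by eventual self-refutation. Corollary 14 answers the questions about common belief in the negative.

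Our starting point is van Benthem's comparison of a formula with its relativization [2]. It gives a formula which guarantees that some state is reachable, without bounding its distance. The main work is to turn this static guarantee into an announcement that destroys *every* model state by state, including the states that support the guarantee, and yet can be made to do so arbitrarily slowly. Two further ideas are borrowed. Coding tilings by iterated relativization is due to Miller and Moss [13]. Producing oscillation from branches with different lifetimes follows [1, 17].

Section 2 fixes notation, and Section 3 defines logics and uniform bounds. Section 4 contains the constructions. Section 5 states and proves the main results, and Section 6 concludes.

## 2 Basic definitions and properties

Let $G$ be a finite set of agents containing two distinct agents $a,b$. The symbols $c,d$ range over $G$. There are countably infinitely many proposition letters.

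**Definition 1.** The *basic language* $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_c\varphi .$$
We write $\Diamond_c$ for the dual of $\Box_c$, and put $\Box\varphi:=\bigwedge_c\Box_c\varphi$ and $\Diamond\varphi:=\bigvee_c\Diamond_c\varphi$. The language $\mathcal L_C$ adds common belief $C_G\varphi$. The language $\mathcal L_{BPALC}$ further adds announcements $[\uparrow\varphi]\psi$.

**Definition 2.** A *model* is a Kripke model $M=(W,\{R_c\}_{c\in G},V)$ whose relations are transitive and Euclidean. Equivalently,
$$y\in R_c(x)\ \Longrightarrow\ R_c(y)=R_c(x).$$
K45 is the class of all models, KD45 the class of serial ones, and S5 the class of reflexive ones. The symbol $\mathcal K$ denotes one of these three classes.

Paths may use the arrows of any agent. The formula $C_G\varphi$ holds at $x$ if $\varphi$ holds at the end of every nonempty path from $x$.

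**Definition 3.** For $A\subseteq W$, the model $M[A]$ is obtained by replacing each $R_c$ by $R_c\cap(W\times A)$. Put $M|\varphi:=M[\{x: M,x\models\varphi\}]$, and let $M,x\models[\uparrow\varphi]\psi$ iff $M|\varphi,x\models\psi$. The *iteration of $\varphi$ on $M$* is the sequence $M^t:=M[A_t]$, for $t<\omega$, where
$$A_0=W,\qquad A_{t+1}=\{x\in A_t: M^t,x\models\varphi\}.$$
A state is *alive* at stage $t$ if it lies in $A_t$. It *dies* at stage $t$ if it lies in $A_t\setminus A_{t+1}$. Truth *at stage $t$* means truth in $M^t$.

Thus $M^{t+1}=M^t|\varphi$, and every $M^t$ is a K45 model. Formulas are still evaluated at dead states. The notation $R_c(x)$ always refers to the initial model. We use the following fact without further mention.

**Lemma 1.** *If $y\in R_c(x)$, then $x$ and $y$ agree, in every $M[A]$, on every Boolean combination of formulas of the form $\Box_c\psi$.*

*Proof.* Both states have the $c$-successor set $R_c(x)\cap A$. ∎

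For a set $P$ of letters, a *$P$-bisimulation* is a bisimulation that has to respect only the letters in $P$. Its $n$-step approximation is written $\sim^P_n$. For finite $P$, the relation $\sim_n^P$ has finitely many classes, each definable in $\mathcal L$ [4, Section 2.3].

We need two standard constructions on models in $\mathcal K$.

**Unravelling.** Let $M\in\mathcal K$ and $x_0\in M$. The states of the *unravelling* $U$ are the sequences
$$\sigma=x_0c_1x_1\dots c_kx_k,\qquad x_l\in R_{c_l}(x_{l-1}),\quad c_l\neq c_{l+1}.$$
Such a sequence has *length* $|\sigma|=k$ and carries the valuation of $\mathrm{last}(\sigma)=x_k$. The root is $\epsilon=x_0$. Let $\sigma^{-c}$ be $\sigma$ without its last step if that step has label $c$, and $\sigma$ otherwise. The $c$-successors of $\sigma$ are the sequences
$$\sigma^{-c}\,c\,y\qquad\text{with } y\in R_c(\mathrm{last}(\sigma^{-c})),$$
together with $\sigma^{-c}$ itself when $\mathcal K=\mathrm{S5}$.

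Every $c$-successor $\tau$ of $\sigma$ has $\tau^{-c}=\sigma^{-c}$. Hence $U$ is K45, and it is serial or reflexive as $\mathcal K$ requires. The graph of $\mathrm{last}$ is a bisimulation. An arrow increases length by at most one. If $\mathcal K\ne\mathrm{S5}$, no arrow enters the root. We write $B_n$ for the set of sequences of length at most $n$.

**Attachment.** To *attach* a new state $v$ to a state $w$, put $R_b(v)=R_b(w)$. If $\mathcal K=\mathrm{S5}$, first add $v$ to the $b$-class of $w$. When we use attachment, all remaining successor sets of new states are specified as equivalence classes of new states. The resulting model is again in $\mathcal K$.

## 3 Logics and uniform bounds

**Definition 4.** A *logic* is a set $\Lambda\supseteq\mathcal L$ of formulas, each with a truth value at every pointed K45 model, such that:

1. $\Lambda$ is closed under $\neg$ and $\land$;
2. every $\varphi\in\Lambda$ has a *support*, that is, a finite set $P$ of letters such that $\varphi$ is invariant under $P$-bisimulations.

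The logic is *announcement-closed* if it contains $\Box_c\psi$ and $[\uparrow\varphi]\psi$ whenever it contains $\varphi$ and $\psi$. All these operations have their usual meaning.

The logic is *effective* if its formulas are coded by natural numbers so that the codes of the letters, and the operations $\neg,\land,\Box_c$ on codes, are computable.

A formula is *basic over $\mathcal K$* if it is equivalent on $\mathcal K$ to a formula of $\mathcal L$. A logic is basic over $\mathcal K$ if all its formulas are.

For example, $\mathcal L_C$ is a logic and $\mathcal L_{BPALC}$ is an effective announcement-closed logic. So are propositional dynamic logic and the modal $\mu$-calculus, once they are closed under announcements.

**Definition 5.** Write $\varphi^1:=\varphi$ and $\varphi^0:=\neg\varphi$. Let $i,j\in\{0,1\}$, let $M,w$ range over the pointed models in $\mathcal K$ with $M,w\models\varphi^i$, and let $M^t$ be the iteration of $\varphi$. Following [17], we say over $\mathcal K$ that

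- $\varphi\in E_{ij}$ if for all $M,w$ there is $t\ge1$ with $M^t,w\models\varphi^j$;
- $\varphi\in SE_{ij}$ if for all $M,w$ we have $M^t,w\models\varphi^j$ for all sufficiently large $t$;
- $\varphi$ has an *$ij$-bound* if there is $n$ such that for all $M,w$ there is $t$ with $1\le t\le n$ and $M^t,w\models\varphi^j$.

A logic has the *uniform bound property* $UB_{ij}$ over $\mathcal K$ if each of its formulas in $E_{ij}$ has an $ij$-bound.

In an S5 model, deleting arrows and deleting states give the same generated submodel at every state that is still alive. So $E_{10}$ over S5 is also eventual self-refutation for truthful announcements, as defined in [11].

The next example shows that compactness alone does not force a logic to be basic.

**Example 1.** Put $\delta_n:=(\Diamond_b\Diamond_a)^{n+1}p$. Let $\psi$ say that for every $X\subseteq\omega$ some $a$-successor satisfies exactly those $\delta_n$ with $n\in X$. This formula has support $\{p\}$. It is satisfiable in K45: give each successor its own chain of singleton successor sets, alternately for $b$ and $a$. It has no countable model, so it is not basic.

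The Boolean closure of $\mathcal L\cup\{\psi\}$ is nevertheless compact over K45. Let $\Gamma$ be a maximal finitely satisfiable set. If $\neg\psi\in\Gamma$, a countable model of $\Gamma\cap\mathcal L$ satisfies $\Gamma$. If $\psi\in\Gamma$, then $\Gamma$ contains $\Diamond_a\beta$ for every finite conjunction $\beta$ of distinct $\delta_n$ with arbitrary signs. So an $\omega$-saturated model of $\Gamma\cap\mathcal L$ satisfies $\psi$, and hence $\Gamma$.

## 4 Lemmas for the main results

A letter is *fresh* if it lies outside the supports of the formulas already chosen. *Sorts* are pairwise incompatible, satisfiable Boolean combinations of fresh letters. A state has at most one sort, and we can assign sorts to states freely without affecting earlier formulas.

### 4.1 Counterexamples from Boolean combinations

**Lemma 2.** *If $\psi$ is not basic over $\mathcal K$, then for every $n\ge1$ there is an unravelling $U\in\mathcal K$ such that $\psi$ has different truth values at $U,\epsilon$ and $U[B_n],\epsilon$.*

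*Proof.* Let $P$ be a support of $\psi$. There are two $\sim_n^P$-equivalent pointed models in $\mathcal K$ that disagree on $\psi$. Otherwise $\psi$ would define, on $\mathcal K$, a finite union of definable classes. Let $U,U'$ be their unravellings.

For $k\le n$, relate $x_0c_1x_1\dots c_kx_k$ to $x_0'c_1x_1'\dots c_kx_k'$ if $x_l\sim^P_{n-l}x_l'$ for all $l\le k$. If $\sigma$ and $\sigma'$ are related, so are $\sigma^{-c}$ and $\sigma'^{-c}$. A successor $\sigma^{-c}cy$ lies in $B_n$ only if $l=|\sigma^{-c}|<n$, and it is then matched using $x_l\sim^P_{n-l}x'_l$. The converse direction is symmetric.

Hence $U[B_n],\epsilon$ and $U'[B_n],\epsilon$ are $P$-bisimilar and agree on $\psi$. Since $U$ and $U'$ disagree on $\psi$, one of them is as required. ∎

The next construction uses *markers*, of sort $m_c$, as memory. A deletion anywhere in the model causes markers to be deleted closer and closer to the root. In the intended models the markers are duplicates of other states, so $\psi$ does not notice their loss.

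**Lemma 3.** *If $\psi$ is not basic over K45, then there are Boolean combinations $\varphi_1,\varphi_0$ of $\psi$ and formulas of $\mathcal L$ such that, over K45, $\varphi_i$ belongs to $E_{ii}$ but has no $ii$-bound.*

*Proof.* Replacing $\psi$ by $\neg\psi$ if necessary, we may assume that for infinitely many $n$, Lemma 2 gives $U,\epsilon\models\psi$ and $U[B_n],\epsilon\models\neg\psi$. Choose sorts $s$, $o$ and $m_c$ for $c\in G$. Put
$$
\begin{aligned}
\mathit{Bad}&:=\bigvee_c\Bigl(\Diamond_c\top\land\neg\bigl(\Diamond_cs\land\Diamond_cm_c\land\Box_c(s\lor m_c)\bigr)\Bigr),\\
\mathit{Lost}&:=\bigvee_c(\Diamond_cs\land\Box_c\neg m_c),\qquad
\eta:=(\psi\land\neg\mathit{Bad})\lor\mathit{Lost},\\
\varphi_1&:=s\lor\bigvee_c\bigl(m_c\land(\Box_c\neg\mathit{Bad}\lor\Box_c\neg m_c)\bigr)\lor(o\land\eta),\\
\varphi_0&:=s\lor\bigvee_c\bigl(m_c\land\Box_c\neg\mathit{Bad}\land\Diamond_cm_c\bigr)\lor(o\land\neg\eta).
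\end{aligned}
$$
Under either iteration, $s$-states never die. An alive $m_c$-state in a set $R_c(y)$ is its own $c$-successor, so it survives exactly when $\Box_c\neg\mathit{Bad}$ holds at $y$.

**Claim.** *Under either iteration, on any model, if $\eta$ holds at $x$ at stage $0$, then it holds at $x$ at some positive stage.*

Once true, $\mathit{Lost}$ stays true. So assume that $x$ satisfies $\psi\land\neg\mathit{Bad}$ at stage $0$.

Suppose first that $\mathit{Bad}$ holds at $x$ at a later stage, through agent $c$. Then $R_c(x)\ne\varnothing$, so $\Diamond_cs$ and $\Box_c(s\lor m_c)$ held at stage $0$. They still hold. Hence $\Diamond_cm_c$ fails and $\mathit{Lost}$ holds.

Otherwise $x$ is *calm*, meaning that it satisfies $\mathit{Bad}$ at no stage. Let $y$ be any calm state with $R_c(y)\neq\varnothing$. This set consists of states of sorts $s$ and $m_c$, and it contains an $s$-state. So it always has an alive member, and by calmness it always has an alive $m_c$-state. Therefore $\Box_c\neg\mathit{Bad}$ holds at $y$ at every stage. It follows that all members of $R_c(y)$ stay alive and are calm.

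By induction along paths, no arrow in the submodel generated by $x$ is ever deleted. So $\eta$ holds at $x$ at stage $1$. This proves the claim.

**Proof of $\varphi_i\in E_{ii}$.** The claim handles the states of sort $o$. Both formulas have constant truth values at $s$-states and at states with no sort. Let $x$ have sort $m_c$. If the announced formula is false at $x$ at stage $t$, it is false at all $m_c$-states in $R_c(x)$. So $\Box_c\neg m_c$ holds at $x$ at stage $t+1$, which makes $\varphi_1$ true and $\varphi_0$ false there. Thus $\varphi_1$ is true at $x$ at stage $1$ or $2$, and if $\varphi_0$ is false at $x$ at stage $0$, it is false at stage $1$.

**Proof that there is no bound.** Take $n$ and $U$ as above. Form $M$ by replacing each state other than the root by two copies, with the arrows and valuation inherited from $U$. Give the root sort $o$. If $1\le|\sigma|\le n$ and the last label of $\sigma$ is $c$, give its two copies the sorts $s$ and $m_c$. Give the remaining states no sort.

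The states with no sort die at stage $0$, and the $s$-states never die. Hence $M^t,\epsilon$ is bisimilar, for the support of $\psi$, to $U,\epsilon$ when $t=0$ and to $U[B_n],\epsilon$ when $t\ge1$.

We show by induction that a state $x$ satisfying $\mathit{Bad}$ at stage $t$ has length at least $n-t$. Assume $|x|<n$. Then $x$ can be bad only because a marker in some $R_c(x)$ died at a stage $t'<t$. Some member of $R_c(x)$ was then bad at stage $t'$, and so has length at least $n-t'$. Hence $|x|\ge n-t'-1\ge n-t$.

Since $\mathit{Lost}$ implies $\mathit{Bad}$, the formula $\eta$ is true at the root at stage $0$ and false at stages $1,\dots,n-1$. As $n$ can be arbitrarily large, neither formula has a bound. ∎

### 4.2 Certificates and specifications

In this subsection and in Lemma 8, $\Lambda$ is an announcement-closed logic that is not basic over $\mathcal K$. For a letter $q$, a *$q$-path* from $x$ is a path from $x$, possibly of length $0$, all of whose states after the first satisfy $q$.

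**Lemma 4.** *There are letters $q,f$ and a formula $\chi\in\Lambda$ of the form $[\uparrow q]\chi'$ with the following properties.*

1. *In every model, if $\chi$ holds at $x$, then some $q$-path from $x$ ends at an $f$-state.*
2. *For every $n\geq1$ there is a pointed model $D_n,e_n\models\chi$ in $\mathcal K$ such that $e_n\in R_c(e_n)$ for all $c$, and no $q$-path of length at most $n$ from $e_n$ ends at an $f$-state.*

*Proof.* Take $\psi\in\Lambda$ that is not basic over $\mathcal K$, and fresh letters $q,f$. Put
$$\chi:=[\uparrow q]\neg\bigl(\psi\leftrightarrow[\uparrow\neg f]\psi\bigr).$$
If no $q$-path from $x$ ends at an $f$-state, then announcing $\neg f$ does not change the submodel of $M|q$ generated by $x$. This proves (1).

For (2), take $U$ from Lemma 2, put $e_n:=\epsilon$, and make $f$ true exactly outside $B_n$. If $\mathcal K=\mathrm{S5}$, make $q$ true everywhere. Otherwise make $q$ false exactly at the root, and add the root to $R_c(\sigma)$ whenever $\sigma^{-c}=\epsilon$. In both cases the resulting model $D_n$ is in $\mathcal K$, and $D_n|q$ is $U$ up to the letters $q,f$. So $\chi$ holds at the root. Paths of length at most $n$ from the root stay in $B_n$. ∎

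We fix this *certificate* $\chi$ and two fresh letters $h,r$. We next describe a process that is easier to work with than announcements: the letter $h$ spreads backwards along $q$-paths, one step at a time.

**Definition 6.** For a model $N$, let $H_t$ be the set of states from which some $q$-path of length at most $t$ ends at an $h$-state. Let $N_t$ be $N$ with $h$ reinterpreted as $H_t$. Thus $H_{t+1}$ is the truth set in $N_t$ of
$$h^+:=h\lor\Diamond(q\land h).$$
A *specification* is an expression $\gamma$ built from letters and $\chi$ by Boolean connectives and the operators $\Box_c$.

- For $1\le n\le\omega$, $\gamma$ is *$n$-sustainable* if there is $N\in\mathcal K$ such that $\gamma$ holds at all states of $N_t$ for all $t<n$, and $N$ has an $r$-state $w$ with $w\in R_c(w)$ for all $c$.
- $\gamma$ is *untenable* if for every K45 model $N$ and every $r$-state $w$, it fails in some $N_t$ at $w$ or at a state reachable from $w$.

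**Lemma 5.** *The specification $\gamma_0:=(f\to h)\land(r\to\chi\land\neg h)$ is untenable, and it is $n$-sustainable for every finite $n$.*

*Proof.* Suppose that $\gamma_0$ holds in every $N_t$ at an $r$-state $w$ and at all states reachable from it. By Lemma 4(1), a $q$-path from $w$ ends at an $f$-state, and this state lies in $H_0$. So $w\in H_t$ for some $t$, a contradiction. For sustainability, take $D_n$ with $V(h)=V(f)$ and $V(r)=\{e_n\}$. ∎

A *recurring tiling problem* $T$ consists of a finite set of tiles, two binary relations $\mathrm{Hor}$ and $\mathrm{Ver}$ on it, and a tile $\tau_0$. A *solution* is a map $F$ from $\omega\times\omega$ to tiles such that
$$(F(k,t),F(k+1,t))\in\mathrm{Hor},\qquad (F(k,t),F(k,t+1))\in\mathrm{Ver}$$
for all $k,t$, and $F(0,t)=\tau_0$ for infinitely many $t$. Harel [9] proved that solvability is $\Sigma^1_1$-complete.

**Lemma 6.** *From $T$ one can compute a specification $\gamma_T$ that is $\omega$-sustainable if $T$ has a solution, and untenable otherwise.*

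*Proof.* Take fresh letters $\mathit{col},\mathit{out},\mathit{clk}$, and a fresh letter $p_\tau$ for each tile $\tau$. Put
$$Y_\tau:=\Diamond_a\bigl(p_\tau\land\Diamond_b(\mathit{clk}\land\neg h\land h^+)\bigr).$$
Let $Y_\tau^+$ be the result of substituting $h^+$ for $h$ in $Y_\tau$. It holds at a state of $N_t$ iff $Y_\tau$ holds there in $N_{t+1}$. Let $\gamma_T$ be the conjunction of the following, for all tiles $\tau$:

1. $(f\to h)\land(\mathit{clk}\to\chi)$;
2. $\mathit{col}\to\Diamond_a(\mathit{out}\land\Diamond_b\mathit{col})\land\bigvee_{\tau'}\bigl(Y_{\tau'}\land\bigwedge_{\tau''\ne\tau'}\neg Y_{\tau''}\bigr)$;
3. $\mathit{col}\land Y_\tau\to\bigvee_{(\tau,\tau')\in\mathrm{Ver}}Y^+_{\tau'}$;
4. $\mathit{col}\land Y_\tau\to\Box_a\bigl(\mathit{out}\to\Box_b(\mathit{col}\to\bigvee_{(\tau,\tau')\in\mathrm{Hor}}Y_{\tau'})\bigr)$;
5. $r\to\mathit{col}\land\Diamond_a\bigl(p_{\tau_0}\land\Diamond_b(\mathit{clk}\land\neg h)\bigr)$.

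Suppose that $\gamma_T$ is not untenable, as witnessed by $N,w$. By (5) and (2), there are $\mathit{col}$-states $w=x_0,x_1,\dots$ such that $x_{k+1}$ is a $b$-successor of an $\mathit{out}$-state in $R_a(x_k)$. Let $F(k,t)$ be the unique $\tau$ with $N_t,x_k\models Y_\tau$. Conjuncts (3) and (4) give the two compatibility conditions.

Given $t$, conjunct (5) provides a $\mathit{clk}$-state $e\notin H_t$ that is a $b$-successor of a $p_{\tau_0}$-state in $R_a(w)$. By (1) and Lemma 4(1), $e\in H_{t'+1}\setminus H_{t'}$ for some $t'\ge t$. Then $F(0,t')=\tau_0$. So $F$ is a solution.

Conversely, let $F$ be a solution. For each pair $(k,t)$ take a separate copy of $D_{t+1}$, with root $e_{k,t}$. In this copy make $h$ true exactly at the states that cannot be reached from the root by a $q$-path of length at most $t$. These include all $f$-states, and $e_{k,t}\notin H_t$. A shortest $q$-path from the root to an $f$-state meets an $h$-state after $t+1$ steps, so $e_{k,t}\in H_{t+1}$.

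Add new states $x_k$, $y_k$ and $v_{k,t}$, at which $q,f,h$ are false. Attach $v_{k,t}$ to $e_{k,t}$. Take the $a$-classes
$$\{x_k,y_k\}\cup\{v_{k,t}:t<\omega\},$$
the $b$-classes $\{x_0\}$ and $\{y_k,x_{k+1}\}$, and singleton classes of new states for the other agents. Make $r$ true exactly at $x_0$, $\mathit{col}$ at the $x_k$, $\mathit{out}$ at the $y_k$, $\mathit{clk}$ at the $e_{k,t}$, and $p_\tau$ at those $v_{k,t}$ with $F(k,t)=\tau$.

No $q$-path leaves a copy. So the truth of $\chi$ and the sets $H_t$ are unchanged inside the copies. Hence $Y_\tau$ holds at $x_k$ in $N_t$ iff $F(k,t)=\tau$. Conjuncts (1)–(4) therefore hold everywhere in every $N_t$. Conjunct (5) holds because $F(0,t')=\tau_0$ for some $t'\ge t$. ∎

### 4.3 From specifications to announcements

Fix a fresh letter $u$. States satisfying $u$ will be used in Lemma 10 to observe an iteration without disturbing it.

**Definition 7.** A formula $\varphi$ is a *variant* of $\Phi$ if, in every model, the two agree at every $\neg u$-state that is the target of an arrow.

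- $\Phi$ *expires* if, under the iteration of any variant on any K45 model, every state satisfies $\Box u$ at some finite stage.
- For $1\le n\le\omega$, $\Phi$ *runs for $n$ stages* if some model in $\mathcal K$ without $u$-states has a state that satisfies $\Phi$ at all stages $t<n$ of the iteration of $\Phi$.
- $\Phi$ is *admissible* if it implies $\Diamond_b\neg u$ and, in case $\mathcal K=\mathrm{S5}$, it is equivalent to $[\uparrow\neg u]\Phi$ on all models.

Both formulas constructed below use *guards*, of sorts $g_c$ that imply $\neg u$, and the formula
$$\mathit{Gd}:=\bigwedge_c\Diamond_cg_c .$$
The *cells* of a state $x$ are the pairs $(c,R_c(x))$. In a given iteration, a cell $(c,K)$ is *lasting* if $K$ contains an alive $g_c$-state at every stage. So a state satisfies $\mathit{Gd}$ at every stage iff all its cells are lasting.

**Lemma 7.** *If $\Phi$ implies $\mathit{Gd}$ and does not expire, then the iteration of some variant on some model has a lasting cell.*

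*Proof.* Take an iteration of a variant and a state $x$ that never satisfies $\Box u$. Since $G$ is finite and the sets $A_t$ decrease, some $R_c(x)$ contains an alive $\neg u$-state at every stage. If it contained no alive $g_c$-state at stage $t$, all its members would falsify $\mathit{Gd}$. All its alive $\neg u$-states would then die at stage $t$, a contradiction. ∎

The next lemma is the central construction. Markers record the spreading of $h$. Guards check the specification, check each other, and check that an $r$-state is nearby. A cell that loses its guards is destroyed. The last check ensures that no part of a model can survive forever without giving rise to a model of the specification.

**Lemma 8.** *For every specification $\gamma$ there is an admissible $\Phi_\gamma\in\Lambda$ such that:*

1. *if $\gamma$ is untenable, then $\Phi_\gamma$ expires;*
2. *if $\gamma$ is $n$-sustainable, where $1\le n\le\omega$, then $\Phi_\gamma$ runs for $n$ stages.*

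*Proof.* Choose sorts $s$, $\ell$, $g_c$ and $m_c$, all implying $\neg u$. Put
$$\mathit{Hot}:=h\lor\bigvee_c\Box_c\neg m_c .$$
Translate specifications as follows. Let $h^*:=\mathit{Hot}$, and $p^*:=p$ for the other letters. Let $\chi^*:=[\uparrow s]\chi$ and $(\Box_c\beta)^*:=\Box_c(s\to\beta^*)$. The translation commutes with the Boolean connectives. Define
$$
\begin{aligned}
\mathit{Ok}_c&:=\Box_c(u\lor\mathit{Gd})\ \land\ \Box_c(s\to\gamma^*)\ \land\ \Diamond_c\bigl(\ell\land\Diamond(s\land r)\bigr),\\
\Phi_\gamma&:=\mathit{Gd}\ \land\ \bigwedge_c(g_c\to\mathit{Ok}_c)\ \land\ \bigwedge_c\bigl(m_c\to\Box_c\neg(s\land q\land\mathit{Hot})\bigr).
\end{aligned}
$$
The formula $\mathit{Gd}$ implies $\Diamond_b\neg u$. Every box and diamond outside $\chi^*$ disregards $u$-states, and so does $\chi^*$. Hence $\Phi_\gamma$ is admissible.

We make two observations about stage $t$ of the iteration of a variant on a model $M$.

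**(A)** Suppose that, for every $c$, all alive $m_c$-states in $R_c(x)$ satisfy $\mathit{Gd}$. These states all die if $\Diamond_c(s\land q\land\mathit{Hot})$ holds at $x$, and they all survive otherwise. Therefore
$$M^{t+1},x\models\mathit{Hot}\iff M^t,x\models\mathit{Hot}\lor\Diamond(s\land q\land\mathit{Hot}).$$

**(B)** Let $S$ be a nonempty set of alive $s$-states that contains all successors of sort $s$ of its members. Let $N'$ be the submodel of $M$ on $S$, with $h$ true exactly where $\mathit{Hot}$ holds at stage $t$. Then for every $x\in S$ and every specification $\beta$,
$$M^t,x\models\beta^*\iff N',x\models\beta .$$
This follows by induction on $\beta$. For $\beta=\chi$, the state $x$ generates the same submodel in $M^t|s$ and in $N'$, apart from the letter $h$, which is outside the support of $\chi$.

**Proof of (1).** Suppose that $\Phi_\gamma$ does not expire. By Lemma 7, the iteration of some variant on some model $M$ has a lasting cell.

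Let $(c,K)$ be any lasting cell. At every stage some $g_c$-state in $K$ survives, so $\mathit{Ok}_c$ holds throughout $K$ at every stage. Let $y\in K$ have sort $s$ or $\ell$. Whenever $y$ is alive, it satisfies $\mathit{Gd}$ by the first conjunct of $\mathit{Ok}_c$, and hence it satisfies $\Phi_\gamma$. So $y$ never dies, and all cells of $y$ are lasting.

Let $S$ be the set of $s$-states that belong to lasting cells. By the preceding paragraph, its members never die, all their cells are lasting, and all their successors of sort $s$ are in $S$. By the second conjunct of $\mathit{Ok}_c$, they satisfy $\gamma^*$ at every stage. By the third conjunct, a lasting cell contains an $\ell$-state with a successor $w$ satisfying $s\land r$. The cells of this $\ell$-state are lasting, so $w\in S$.

Let $N$ be the submodel on $S$, with $h$ true where $\mathit{Hot}$ holds at stage $0$. Observation (A) applies to every member of $S$ at every stage, by the first conjunct of $\mathit{Ok}_c$. By induction, $H_t$ is therefore the set of members of $S$ that satisfy $\mathit{Hot}$ at stage $t$. By (B), $\gamma$ holds everywhere in every $N_t$. Since $N$ contains the $r$-state $w$, the specification $\gamma$ is not untenable.

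**Proof of (2).** Let $N$, with relations $R_c$, and $w$ witness $n$-sustainability. Give all states of $N$ sort $s$. For every cell $(c,K)$ of $N$, including those with $K=\varnothing$, add three new states, of sorts $g_c$, $m_c$ and $\ell$.

For an old state $x$, put $\kappa_d(x):=R_d(x)$. For a new state $x$ added for $(c,K)$, put
$$\kappa_c(x):=K,\qquad \kappa_d(x):=R_d(w)\quad(d\ne c).$$
In the new model $M$, let the $d$-successors of any state $x$ form the set
$$\kappa_d(x)\ \cup\ \{y\text{ new}:\kappa_d(y)=\kappa_d(x)\}.$$
Every member $y$ of this set has $\kappa_d(y)=\kappa_d(x)$, so $M$ is K45. It is serial, and it is reflexive if $N$ is. Hence $M\in\mathcal K$.

Every $c$-successor set contains the three states added for its cell. The $\ell$-state among them has $w$ as a $d$-successor for each $d\neq c$, and such a $d$ exists because $|G|\ge2$.

Iterate $\Phi_\gamma$ on $M$. We show by induction on finite $t\le n$ that at stage $t$ all states other than markers are alive, and that an old state satisfies $\mathit{Hot}$ iff it lies in $H_t$. This holds at stage $0$, since every $c$-successor set contains an $m_c$-state.

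Suppose that it holds at a stage $t<n$. Then $\mathit{Gd}$ holds everywhere, and so do the first and third conjuncts of every $\mathit{Ok}_c$. The second conjunct holds by (B), since $\gamma$ is true throughout $N_t$. So all states other than markers satisfy $\Phi_\gamma$. Observation (A) gives the statement about $H_{t+1}$.

In particular, $w$ satisfies $\Phi_\gamma$ at all stages $t<n$. ∎

The language $\mathcal L_C$ has no announcement operator, so it needs its own formula.

**Lemma 9.** *Let $\mathcal K=\mathrm{K45}$. Some admissible $\Phi_C\in\mathcal L_C$ expires and runs for $n$ stages for every finite $n$.*

*Proof.* With sorts $s$ and $g_c$ implying $\neg u$, put
$$\Phi_C:=\mathit{Gd}\land\bigwedge_c\Bigl(g_c\to\Box_c\bigl((s\lor g_c)\land\mathit{Gd}\bigr)\land\Diamond_c\neg C_G\mathit{Gd}\Bigr).$$
This formula is admissible.

Suppose that $(c,K)$ is a lasting cell in the iteration of a variant. Then the consequent for $c$ holds throughout $K$ at every stage. So all members of $K$ have sort $s$ or $g_c$, and they satisfy $\mathit{Gd}$ and $\Phi_C$ whenever they are alive. Thus they never die, and all their cells are lasting. By induction along paths, every state reachable from $K$ satisfies $\mathit{Gd}$ at stage $0$. This contradicts $\Diamond_c\neg C_G\mathit{Gd}$. By Lemma 7, $\Phi_C$ expires.

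Given $n$, take disjoint sets $K_{k,c}$ for $0\le k\le n$ and $c\in G$, each consisting of one $s$-state and one $g_c$-state. We call $k$ the *level* of these states. For $x\in K_{k,c}$, put $R_c(x)=K_{k,c}$ and $R_d(x)=K_{k+1,d}$ for $d\ne c$, where $K_{n+1,d}=\varnothing$.

At stage $t\le n$, exactly the levels up to $n-t$ are alive. Indeed, if this holds at stage $t$, then level $n-t$ falsifies $\mathit{Gd}$. The lower levels satisfy $\mathit{Gd}$ and have a path to level $n-t$, so they satisfy $\Phi_C$. Hence level $0$ satisfies $\Phi_C$ at all stages $t<n$. ∎

### 4.4 Observing an iteration

**Lemma 10.** *Let $\Phi$ be an admissible formula in a logic closed under the operators $\Box_c$. There are formulas $\theta_0,\theta_1,\theta_2$, built from $\Phi$ in a fixed way, with the following properties over $\mathcal K$.*

1. *If $\Phi$ expires, then $\theta_j\in E_{ij}$ for all $i,j\in\{0,1\}$.*
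2. *Suppose that $\Phi$ runs for $n$ stages, where $1\le n\le\omega$. Then for all $i,j\in\{0,1\}$ there is a pointed model in $\mathcal K$ at which $\theta_j$, under its own iteration, has value $i$ at stage $0$ and value $1-j$ at all stages $t$ with $1\le t<n$.*
3. *If $\Phi$ expires and runs for $n$ stages for every finite $n$, then $\theta_2\in E_{10}$, and the truth value of $\theta_2$ changes infinitely often at some pointed model in $\mathcal K$.*

*Proof.* Take a fresh letter $z$ and put
$$
\begin{aligned}
\theta_0&:=(\neg u\land\Phi)\lor(u\land\Diamond_b\neg u\land\Box_a\neg u),\\
\theta_1&:=(\neg u\land\Phi)\lor\Box u\lor\bigl(u\land\neg z\land\Diamond_a(u\land z)\bigr),\\
X&:=\Diamond_a(u\land z\land\Box_bu),\\
X'&:=\Diamond_a\bigl(u\land z\land\Diamond_b\neg u\land\Box_b(u\lor\neg\Phi)\bigr),\\
\theta_2&:=(\neg u\land\Phi)\lor(u\land z\land\Diamond_b\neg u)\lor(u\land\neg z\land X\land\neg X').
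\end{aligned}
$$
Each $\theta_j$ is a variant of $\Phi$. For $\theta_1$, note that the target of an arrow is its own successor, so a $\neg u$-target falsifies $\Box u$.

Suppose that we attach $u$-states to a model that has none, and iterate a variant. Then the arrows between old states, and the truth values of $\Phi$ at old states, evolve as they did under $\Phi$ in the old model. This follows by induction on the stage. If $\mathcal K\neq\mathrm{S5}$, no old state can reach a new one. If $\mathcal K=\mathrm{S5}$, the new states do not affect $\Phi$, by admissibility.

(1) Once $\Box u$ holds at a state, it holds there at all later stages. It makes $\theta_1$ true. It makes $\theta_0$ false, because $\Phi$ implies $\Diamond_b\neg u$.

(2) Let $M,w$ witness that $\Phi$ runs for $n$ stages. Attach to $w$ a state $v\models u\land\neg z$ and a state $v'\models u\land z$. Let $\{v,v'\}$ be a class for every agent other than $b$. Both new states satisfy $\Diamond_b\neg u$ at all stages below $n$.

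Under $\theta_0$, both new states die at stage $0$. Under $\theta_1$, the state $v'$ does. So the values at the stages below $n$ are as follows.

| $(i,j)$ | Formula | State | Values |
|---|---|---|---|
| $(1,0)$ | $\theta_0$ | $w$ | $1,1,1,\dots$ |
| $(0,0)$ | $\theta_0$ | $v$ | $0,1,1,\dots$ |
| $(0,1)$ | $\theta_1$ | $v'$ | $0,0,0,\dots$ |
| $(1,1)$ | $\theta_1$ | $v$ | $1,0,0,\dots$ |

(3) The formula $\theta_2$ agrees with $\Diamond_b\neg u$ at $(u\land z)$-states and with $\Phi$ at $\neg u$-states. Hence $[\uparrow\theta_2]X\leftrightarrow X'$ is valid. So if $\theta_2$ is true at a $(u\land\neg z)$-state, it is false there at the next stage. At every other state it is false as soon as $\Box u$ holds. Thus $\theta_2\in E_{10}$.

For each finite $n$, let $M_n,w_n$ witness that $\Phi$ runs for $n$ stages. Let $t_n$ be the first stage of the iteration of $\Phi$ at which $w_n$ satisfies $\Box_bu$. It exists because $\Phi$ expires, and $t_n\ge n$. Choose an infinite set $I$ such that the numbers $t_n$, for $n\in I$, pairwise differ by at least $2$.

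Take the disjoint union of the $M_n$ for $n\in I$. Attach to each $w_n$ a state $v_n\models u\land z$. Add one more state $v\models u\land\neg z$, with $b$-class $\{v\}$. Let all new states form one class for every agent other than $b$.

Under $\theta_2$, the state $v_n$ is alive exactly at the stages $t\le t_n$, and it satisfies $\Box_bu$ exactly at the stages $t\ge t_n$. So $X$ holds at $v$ exactly at the stages $t_n$ with $n\in I$. No two of these stages are consecutive. Therefore $\theta_2$ also holds at $v$ exactly at these stages. ∎

## 5 Main results

Throughout this section $|G|\ge2$, and "logic" is meant in the sense of Definition 4.

**Theorem 11.** *For every logic $\Lambda$, the following are equivalent over K45.*

1. *$\Lambda$ is basic.*
2. *$\Lambda$ has $UB_{11}$, the uniform bound property for eventual success.*
3. *$\Lambda$ has $UB_{00}$, the uniform bound property for eventual impossible lies.*

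*Proof.* K45 is closed under updates, so formulas that are equivalent over K45 have the same iterations. Thus (1) implies (2) and (3) by the uniform bounds for $\mathcal L$ [17, Lemma 4(3)]. If (1) fails, Lemma 3 refutes both (2) and (3). ∎

In particular, the compact logic of Example 1 has neither bound. Without closure under announcements, these bounds detect extra expressive power that compactness misses.

**Theorem 12.** *Let $\Lambda$ be an announcement-closed logic, and let $\mathcal K$ be K45, KD45 or S5. The following are equivalent over $\mathcal K$.*

1. *$\Lambda$ is basic.*
2. *$\Lambda$ is compact.*
3. *$\Lambda$ has $UB_{ij}$ for all $i,j\in\{0,1\}$.*
4. *$\Lambda$ has $UB_{ij}$ for some $i,j\in\{0,1\}$.*
5. *Under its own iteration, every eventually self-refuting formula of $\Lambda$ has an eventually constant truth value at every pointed model in $\mathcal K$.*

*For $\mathcal K=\mathrm{K45}$, they are also equivalent to:*

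6. *Every eventually self-refuting formula of $\Lambda$ is strongly eventually self-refuting.*

*Proof.* Condition (1) implies (2) because $\mathcal K$ is first-order definable.

For (2)⇒(3) we repeat Yamada's argument. If $\varphi$ has no $ij$-bound, the set
$$\{\varphi^i\}\cup\{[\uparrow\varphi]^t\varphi^{1-j}:t\ge1\}$$
is finitely satisfiable in $\mathcal K$. A model of the whole set shows that $\varphi\notin E_{ij}$.

Clearly (3) implies (4). For (3)⇒(5), let $n$ be a $10$-bound for $\varphi$. Every state of a model in $\mathcal K$ falsifies $\varphi$ at some stage $t\le n$. So $M^{n+1}$ has no arrows and never changes again.

Over K45, (5) implies (6). If $\varphi\in E_{10}$ were true at $w$ from stage $t$ on, the pointed K45 model $M^t,w$ would contradict $\varphi\in E_{10}$.

Finally, suppose that (1) fails. By Lemmas 5 and 8, the admissible formula $\Phi_{\gamma_0}$ expires and runs for $n$ stages for every finite $n$. Apply Lemma 10 to it. By parts (1) and (2) of that lemma, $\theta_j$ belongs to $E_{ij}$ and has no $ij$-bound, for all $i,j$. So (4) fails. By part (3), condition (5) fails. Over K45, starting the oscillating iteration from a stage at which $\theta_2$ is true shows that $\theta_2\notin SE_{10}$. So (6) fails. ∎

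The equivalence of (1) and (2) is a version of van Benthem's theorem for these classes [2, 7]. The new content is that each of (4), (5) and (6) implies (1). Thus the special instances of compactness used for one eventual notion already imply all of compactness.

**Theorem 13.** *Let $\Lambda$ be an effective announcement-closed logic, and let $\mathcal K$ be K45, KD45 or S5. If $\Lambda$ is not basic over $\mathcal K$, then for all $i,j\in\{0,1\}$ the set of its formulas in $E_{ij}$ over $\mathcal K$ is $\Pi^1_1$-hard under many-one reductions.*

*Consequently, if one of these four sets is recursively enumerable, or merely $\Sigma^1_1$, then $\Lambda$ is basic over $\mathcal K$. For $\mathcal L$, all four sets are recursively enumerable.*

*Proof.* Fix $\chi$ and all auxiliary letters other than the $p_\tau$ once and for all. Given a recurring tiling problem $T$, form $\gamma_T$, then $\Phi_{\gamma_T}$, and then the formula $\theta_j$ of Lemma 10. This formula is built by Boolean connectives and the operators $\Box_c$ from letters and the single fixed formula $[\uparrow s]\chi$. So its code is computable from $T$.

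If $T$ has no solution, then $\theta_j\in E_{ij}$ by Lemmas 6, 8(1) and 10(1). If $T$ has a solution, then $\theta_j\notin E_{ij}$ by Lemmas 6, 8(2) and 10(2), with $n=\omega$. Harel's theorem gives $\Pi^1_1$-hardness, and no $\Pi^1_1$-hard set is $\Sigma^1_1$.

For $\varphi\in\mathcal L$, announcements can be eliminated effectively by the reduction axioms [17, Lemma 1]. By the compactness argument above, $\varphi\in E_{ij}$ iff
$$\varphi^i\to\bigvee_{t=1}^n[\uparrow\varphi]^t\varphi^j$$
is valid over $\mathcal K$ for some $n$. This is a recursively enumerable condition. ∎

The theorem makes no assumption about the difficulty of validity in $\Lambda$. Even when validity is decidable, a proper extension of this kind admits no recursively enumerable description of its eventually self-refuting formulas.

**Corollary 14.**

1. *Over K45, both $\mathcal L_C$ and $\mathcal L_{BPALC}$ fail all four uniform bound properties, and both contain a formula in $E_{10}\setminus SE_{10}$.*
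2. *Over each of K45, KD45 and S5, each of the four sets $E_{ij}\cap\mathcal L_{BPALC}$ is $\Pi^1_1$-complete.*

*Proof.* For (1), apply Lemma 10 to the formula $\Phi_C$ of Lemma 9, as in the last paragraph of the proof of Theorem 12. The resulting formulas lie in $\mathcal L_C$.

For (2), the set $\{\neg C_Gp\}\cup\{\Box^np:n\ge1\}$ is unsatisfiable, but it is finitely satisfiable in two-agent S5. So $\mathcal L_{BPALC}$ is not basic over any of the three classes, and Theorem 13 gives hardness.

For the upper bound, the statement that a pointed model is a counterexample to $\varphi\in E_{ij}$ is expressible in $L_{\omega_1\omega}$. So a counterexample can be taken countable. On a model whose domain is a subset of $\omega$, the truth relation for all formulas in all finitely updated models is the unique relation satisfying the usual recursive clauses. These clauses are arithmetical. Hence the existence of a counterexample is a $\Sigma^1_1$ condition. ∎

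**Remark 1 (On the assumptions).** With one agent, the $P$-bisimulation type of a pointed model is determined by the $P$-valuation of the point and the set of $P$-valuations of its successors. So every logic is then basic.

The finite support condition cannot simply be dropped; it is also assumed in the effective Lindström theorem of [3, Theorem 2.5]. Add to the basic language with announcements an atom meaning that all letters are true. In a formula whose other letters form the finite set $P$, this atom behaves like $p\land\bigwedge P$ for a fresh letter $p$. So all four bounds hold, although the atom is not basic.

## 6 Conclusion

With at least two agents, the uniform bounds for eventual notions mark the exact limit of the basic epistemic language among finitely supported, bisimulation-invariant logics. Over K45, the bounds for eventual success and eventual impossible lies do so under Boolean closure alone. For announcement-closed logics over K45, KD45 and S5, each of the four bounds does so. If the syntax is also effective, any gain in expressive power makes all four notions $\Pi^1_1$-hard.

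Several questions remain. Our markers and guards rely on introspection, since they must see the set to which they belong. We do not know whether the theorems hold over arbitrary Kripke frames. We also do not know whether closure under announcements is needed for eventual self-refutation and eventual true lies, or for eventual success over S5. Finally, logics that quantify over announcements [5] lack finite supports, so our results do not cover them.
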